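# Concentration of BIC Model Averaging without Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract:** Model selection diagnostics based on BIC weighting are justified when few of the true coefficients are small. One may hope that, when this fails, the weights spread out and so warn the analyst. We show that they do not. Consider a Gaussian linear regression with continuous and categorical predictors, $p^*$ columns in all, and a true model of size $s$. Under a sparse Riesz condition, and with no assumption on the sizes of the coefficients, two models drawn from the BIC-p weights differ in $O(s/\sqrt{\log p^*})$ columns on average. This rate is exact, whereas the distance to the true model can be of order $s$. If $s=o(\sqrt{\log p^*})$, a single model takes all the weight in the limit, and this threshold is also exact. That model may be disjoint from the true one.

*Key words and phrases:* BIC-p weighting, Categorical predictors, Model selection diagnostics, Overconfidence, Weak consistency.

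## 1. Introduction

The weights of a model averaging method serve both to combine estimators and to describe the uncertainty about the model. In the second role, the weights of the high-dimensional BIC (BIC-p) underlie the variable selection deviation of Nan and Yang (2014), the importance measure of Ye et al. (2018), and the estimated $F$-measure of Yu et al. (2022). Chen et al. (2022) supported these tools by proving that the weights gather around the true model when all, or nearly all, of the true effects are large enough.

That assumption concerns unknown coefficients. What the analyst can see is whether the weights gather around *some* model. We ask how much this observation is worth. When the signals are too weak for consistency, do the weights disperse?

Earlier work leaves this open. Concentration at a fixed target model is proved under a lower bound on the signals, or a gap between large and negligible ones (Castillo et al. (2015); Yang et al. (2016); Rossell (2022)). Without such assumptions, the known bounds on model size give only a spread of the order of the true model size. Overconfident model probabilities were analyzed by Yang and Zhu (2018), Oelrich et al. (2020), and Huggins and Miller (2023), for a fixed number of models and with emphasis on misspecification. There, a log Bayes factor with a large variance is unlikely to be near zero. This pairwise argument does not extend to exponentially many dependent candidates, among which near ties must be expected.

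We determine the exact worst-case order of the spread of the BIC-p weights, for correlated designs and arbitrary coefficients. It is always of smaller order than the true model size. To our knowledge, this is the first result of its kind. The proof expresses the spread through Stein's identity, an idea used for exponential weights by Leung and Barron (2006) and for the random field Ising model by Chatterjee (2015). The quantity to be bounded is then akin to the search degrees of freedom of best subset selection. Tibshirani (2015) computed these for orthogonal designs, and Tibshirani and Rosset (2019) bounded them in general by a multiple of the number of predictors. Our main step shows that, up to small modifications, only $e^{O(s)}$ models compete for the weight, however many predictors there are. It combines the counting method of Kleitman and Winston (1982) with the geometric progress of greedy regression (Das and Kempe (2011)). All proofs are in the Supplementary Material below.

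## 2. Main Results

Suppose that there are $p$ predictors with fixed values. Predictor $i$ occupies a set $\mathcal I_i$ of $d_i$ columns of the design matrix $X$. Here $d_i=1$ for a continuous predictor, and $d_i=J_i-1$ for a categorical one with $J_i$ levels. Put $p^*=\sum_i d_i$. A model $M$ is a union of sets $\mathcal I_i$, and $|M|$ is its number of columns. We write $i\in M$ for $\mathcal I_i\subset M$. The response is

$$Y=\mu+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n).\tag{2.1}$$

When $\mu=\beta_0+X\beta$, the true model $M_0$ consists of the predictors with $\beta_{\mathcal I_i}\ne0$.

Let $\hat\mu_M$ be the least squares fit of $M$ with an intercept, and let $RSS_M=\|Y-\hat\mu_M\|^2$. Put $h(m)=m\log(ep^*/m)$, with $h(0)=0$. For a nonrandom candidate set $\mathcal M$ and a constant $\psi>0$, the BIC-p weights sum to one and satisfy

$$w_M\propto RSS_M^{-n/2}e^{-\mathrm{pen}(|M|)},\qquad \mathrm{pen}(m)=\frac m2\log n+\psi h(m)+2\psi\log(m+2).\tag{2.2}$$

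Let $\nabla$ denote the symmetric difference, and let $WCI(w)=\sum_Mw_M|M\nabla M_0|$. As in Chen et al. (2022), $w$ is consistent if $WCI(w)\to0$ in probability, and weakly consistent if $WCI(w)/|M_0|\to0$ in probability. We introduce two related indices.

**Definition 1.** The *weight dispersion index* and the *weight instability index* are

$$WDI(w)=\sum_{M,M'}w_Mw_{M'}|M\nabla M'|,\qquad WII(w)=E\sum_{M,M'}w_M(Y)\,w_{M'}(Y')\,|M\nabla M'|,$$

where $Y'$ is an independent copy of $Y$.

The first index is observable, and is the uncertainty that the weights report. The second is the disagreement that would arise if the experiment were repeated. In terms of the variable importances $S_i=\sum_{M\ni i}w_M$,

$$WDI(w)=2\sum_id_iS_i(1-S_i),\qquad WII(w)=2\sum_id_i\,ES_i\,(1-ES_i).\tag{2.3}$$

The triangle inequality gives $WDI\le2\,WCI$ and $WII\le2E(WCI)$.

Let $s\ge1$ be an integer, to be thought of as $|M_0|$. The penalty per column at size $s$ is about

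$$\lambda=\tfrac12\log n+\psi\log(ep^*/s).$$

We assume throughout that $s=o(p^*)$ and $s\lambda=o(n)$. Under the growth assumptions of Chen et al. (2022), $\lambda$ is of order $\log p^*$, which is how the rates are stated in the abstract. Let $V_i$ be the span of the centered columns of predictor $i$.

**Condition 1.** Deleting a predictor from a model in $\mathcal M$ gives a model in $\mathcal M$. Some $M_*\in\mathcal M$ has $|M_*|\le s$ and $\|\mu-E\hat\mu_{M_*}\|^2\le\sigma^2s\lambda$.

**Condition 2.** For a constant $\gamma\in(0,1)$, we have $\log(ep^*/s)\le(1-\gamma)\lambda$, and $h(|M|)\le\gamma n/320$ for all $M\in\mathcal M$.

**Condition 3.** There are constants $k$ and $0<c_{\min}\le1\le c_{\max}$ such that, for all models with $|M|\le ks$ and all $v_i\in V_i$,

$$c_{\min}\sum_{i\in M}\|v_i\|^2\le\Big\|\sum_{i\in M}v_i\Big\|^2\le c_{\max}\sum_{i\in M}\|v_i\|^2 .$$

If $M_0\in\mathcal M$, the second part of Condition 1 holds with $M_*=M_0$ and $s=|M_0|$, whatever the coefficients. It also permits approximate sparsity and misspecification. The first inequality of Condition 2 holds for every $\psi>1$, and for $\psi=1$ when $\log p^*=O(\log n)$. The second admits candidates with size of order $n/\log p^*$.

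Condition 3 is a blockwise sparse Riesz condition, and follows from the usual one for the centered columns. It does not depend on how the levels are coded, and it allows unbalanced levels and diverging numbers of levels. We write $\kappa=c_{\max}/c_{\min}$.

**Theorem 1.** *There is a constant $k_0$, depending only on $\gamma$, such that under Conditions 1–3 with $k\ge k_0\kappa^2$, for all large $n$,*

$$E\{WDI(w)\}\le\frac{Cs}{\sqrt\lambda},\tag{2.4}$$

*where $C$ depends only on $\gamma$, $\psi$, and $\kappa$. The bound is uniform in $\mu$. Moreover, with $\hat\mu_w=\sum_Mw_M\hat\mu_M$,*

$$\sum_Mw_M\|\hat\mu_M-\hat\mu_w\|^2=O_P(\sigma^2s\sqrt\lambda).\tag{2.5}$$

Thus $WDI(w)/|M_0|\to0$, which is an observable consequence of weak consistency, holds with no condition on the signals. The left side of (2.5) is the squared error saved by averaging the models instead of drawing one from the weights. It is of smaller order than the usual risk bound $\sigma^2s\lambda$.

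The weights gather around the median probability model $M^\dagger=\bigcup\{\mathcal I_i:S_i>1/2\}$ of Barbieri and Berger (2004).

**Corollary 1.** *Under the assumptions of Theorem 1,*

$$E\sup_B\Big|\sum_Mw_M|M\nabla B|-|M^\dagger\nabla B|\Big|\le\frac{Cs}{\sqrt\lambda},$$

*where $B$ ranges over all models. In particular, if $s=|M_0|$, then $w$ is weakly consistent if and only if $|M^\dagger\nabla M_0|/|M_0|\xrightarrow{P}0$. If $s=o(\sqrt\lambda)$, then $w_{M^\dagger}\xrightarrow{P}1$.*

The sum in Corollary 1 is the variable selection deviation of $B$. To first order, this diagnostic therefore measures the distance from $B$ to one selected model, whether or not that model is close to the truth. Likewise, the estimated $F$-measure of $M^\dagger$, namely $\sum_M2w_M|M\cap M^\dagger|/(|M|+|M^\dagger|)$, tends to one whenever $|M^\dagger|$ is of order $s$.

To show that these results are sharp, we use the following setting.

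**Condition 4.** We have $s\lambda^3=O(n)$, and $\mathcal M$ consists of all models with $|M|\le\bar m$, where $\bar m\ge ks$. The first $s$ predictors are continuous. Their centered and normalized columns $u_1,\dots,u_s$ are orthogonal to each other and to all other columns. Finally,

$$\mu=\sigma\sqrt n\sum_{i\le s/2}u_i+\sigma\sqrt{2\lambda}\sum_{s/2<i\le s}u_i .$$

Conditions 3 and 4 are compatible with $p^*\gg n$. For instance, the other columns may be a typical draw of independent Gaussian vectors in the orthogonal complement of $u_1,\dots,u_s$.

**Theorem 2.** *Under the assumptions of Theorem 1 and Condition 4, there is a constant $c>0$ such that, for all large $n$,*

$$E\{WDI(w)\}\ge\frac{cs}{\sqrt\lambda},\qquad WII(w)\ge cs,\qquad E\{WCI(w)\}\ge cs.\tag{2.6}$$

*Moreover, $\max_Mw_M\xrightarrow{P}1$ if and only if $s=o(\sqrt\lambda)$, and $\max_Mw_M\xrightarrow{P}0$ if $s/\sqrt\lambda\to\infty$.*

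Here the model is correctly specified, yet the weights understate both their error and their instability by a factor of order $\sqrt\lambda$. With correlated predictors, all of the weight can go to false predictors.

**Example 1.** Let $u_1,u_2,v_1,v_2$ be centered orthonormal vectors. Take $X_j=u_j$ and $X_{2+j}=\sqrt{0.4}\,(u_1+u_2)+\sqrt{0.2}\,v_j$ for $j=1,2$, with all other columns orthogonal to these four. Let $\mu=\sigma\sqrt{1.5\lambda}\,(X_1+X_2)$, so that $M_0=\{1,2\}$. Suppose that $\{1,2,3,4\}\in\mathcal M$ and that the assumptions of Theorem 1 hold with $s=2$. Then $(w_{\{3\}},w_{\{4\}})$ converges in distribution to the uniform law on $\{(1,0),(0,1)\}$.

Theorem 1 assumes Gaussian errors and a fixed candidate set closed under deletion, so it does not cover candidates taken from a solution path. It allows smaller $\psi$ than Chen et al. (2022) do. On the other hand, as in Zhang and Huang (2008), it requires $k$ to be large relative to $\kappa$. The next result shows that some such requirement is needed, and that Condition 2 covers essentially every $\psi$ at which weak consistency is possible for continuous predictors.

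**Proposition 1.** *(a) For each fixed $k\ge1$, there are problems satisfying Conditions 1–3, with $s=1$ and a fixed $\kappa$, in which $\max_Mw_M\xrightarrow{P}0$. Hence (2.4) fails for them.*

*(b) Let all predictors be continuous and $s=|M_0|$. Let $\mathcal M$ consist of all models with $|M|\le\bar m<n-1$, where $\bar m/s\to\infty$. If $\lambda\le(1-\gamma)\log(ep^*/s)$ for a constant $\gamma>0$, then $WCI(w)/s\xrightarrow{P}\infty$, for every design and all coefficients.*

The understatement in Theorem 2 is not a necessary price of weak consistency. It is removed by a parametric form of the bagged posterior of Bühlmann (2014) and Huggins and Miller (2023). Let $\tilde w_M=E\{w_M(Y+\zeta)\mid Y\}$, where $\zeta\sim N(0,\tau^2I_n)$ is independent of $Y$ and $\tau$ is nonrandom.

**Proposition 2.** *For every design and every $\mu$,*

$$\frac{\tau^2}{\sigma^2+\tau^2}\,WII(\tilde w)\le E\{WDI(\tilde w)\}\le WII(\tilde w).$$

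*Under Conditions 1 and 2 with $M_*=M_0$ and $s=|M_0|$, the weighting $\tilde w$ is weakly consistent whenever $w$ is weakly consistent at error variance $\sigma^2+\tau^2$.*

## Supplementary Material

### S1. Notation and preliminary bounds

The weights are invariant under shifts and rescalings of $Y$. We therefore take $\sigma=1$, center all vectors, and work in the $(n-1)$-dimensional space of centered vectors, where $\epsilon$ is standard normal. Statements hold for all large $n$, uniformly in $\mu$. The positive constants $c$ and $C$ may change from line to line.

Let $P_i$ and $P_M$ be the projections onto $V_i$ and $\sum_{i\in M}V_i$. Define

$$b_M=\mu-P_M\mu,\qquad e_M=Y-P_MY,\qquad R=\|\epsilon\|^2,\qquad T_M=\|P_M\epsilon\|^2+z_M^2,$$

where $z_M=\epsilon^{\mathrm T}b_M/\|b_M\|$, or $z_M=0$ if $b_M=0$. Then $T_M$ is chi-squared with at most $|M|+1$ degrees of freedom, and

$$RSS_M=R+(\|b_M\|+z_M)^2-T_M,\qquad |RSS_M-R|\le2\|b_M\|^2+T_M.\tag{S.1}$$

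There are at most $e^{h(m)}$ models of size $m$. On $[0,p^*]$, the function $h$ is increasing and $h(m)\ge m$. Condition 2 gives

$$h(m)\le(1-\gamma)\,\mathrm{pen}(m)+s\lambda,\qquad h(m)\le(1-\gamma)\lambda m+s.\tag{S.2}$$

For the first bound, $h(m)\le h(s)\le s\lambda$ if $m\le s$, while $\mathrm{pen}(m)/h(m)\ge\lambda/\log(ep^*/s)$ if $m\ge s$. For the second, $h(m)=m\log(ep^*/s)+m\log(s/m)$, and the last term is at most $s$.

Fix

$$a=\gamma/16,\qquad\rho=a^2,\qquad t=(1-a)^3/(1+a)\in[1-\gamma/4,\,1).$$

Let $\Omega$ be the event that $|R-n|\le3\sqrt{n\log n}$ and $T_M\le8h(|M|)+16s\lambda$ for all $M\in\mathcal M$. We use $P(|\chi^2_\nu-\nu|>2\sqrt{\nu x}+2x)\le2e^{-x}$ (Laurent and Massart (2000)), with $x=2\log n$. Together with $Ee^{T_M/4}\le2^{(|M|+1)/2}$ and $e^{-4s\lambda}\le n^{-2}$, this gives

$$P(\Omega^c)\le2n^{-2}+n^{-2}\sum_m2^{(m+1)/2}e^{-h(m)}\le5n^{-2}.$$

On $\Omega$, we have $|R/n-1|\le a$ and $T_M\le an/2$ for all $M\in\mathcal M$. Hence

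$$(1+a)T_M/R\le a,\qquad RSS_M\ge(1-a)^2n.\tag{S.3}$$

### S2. Four lemmas

The first lemma is a localization of a familiar type.

**Lemma 1.** *Under Conditions 1 and 2, there is $A\ge1$, depending only on $\gamma$, such that*

$$\mathcal L=\{M\in\mathcal M:|M|\le As,\ \|b_M\|^2\le As\lambda\},\qquad\omega=1-1_\Omega\sum_{M\in\mathcal L}w_M$$

*satisfy $E\omega\le7n^{-2}$.*

*Proof.* Put $u=a\|b_M\|^2/(2R)$ and $v=(1+a)T_M/R$. Since $(b+z)^2\ge ab^2/2-az^2$, (S.1) gives $RSS_M/R\ge1+u-v\ge(1+u)(1-v)$. On $\Omega$ we have $v\le a$, so $\log(1-v)\ge-v/(1-a)$. Also, $\log(1+u)\ge(u\wedge1)/2$. Therefore

$$\frac n2\log\frac{RSS_M}R\ge c(\|b_M\|^2\wedge n)-\frac{(1-a)T_M}{2t}.$$

By (S.1), $(n/2)\log(RSS_{M_*}/R)\le Cs\lambda$ on $\Omega$. Furthermore, $\mathrm{pen}(|M_*|)\le2s\lambda$.

Now use $w_M\le(w_M/w_{M_*})^t$ and $Ee^{(1-a)T_M/2}\le a^{-(m+1)/2}$, where $m=|M|$. This gives

$$E(w_M1_\Omega)\le a^{-(m+1)/2}\exp\{Cs\lambda-c(\|b_M\|^2\wedge n)-t\,\mathrm{pen}(m)\}.$$

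Because $\mathrm{pen}(m)\ge(m/2)\log n$, we have $m+(m/2)\log(1/a)\le\gamma\,\mathrm{pen}(m)/2$. By the first bound in (S.2),

$$E(w_M1_\Omega)\le e^{-h(m)-m}\exp\{Cs\lambda-c(\|b_M\|^2\wedge n)-\gamma\,\mathrm{pen}(m)/4\},$$

where $c$ and $C$ depend only on $\gamma$.

If $M\notin\mathcal L$, then either $\|b_M\|^2\wedge n\ge As\lambda$ or $\mathrm{pen}(m)\ge As(\lambda-\psi\log A)\ge As\lambda/2$. For $A$ large enough, the last exponential is thus at most $e^{-4s\lambda}\le n^{-2}$. Since $\sum_Me^{-h(|M|)-|M|}\le2$, the claim follows. ∎

By (S.1) and $h(As)\le As\lambda$,

$$|RSS_M-R|\le Cs\lambda\quad\text{on }\Omega,\text{ for all }M\in\mathcal L.\tag{S.4}$$

Set $k_0=64A/\rho$. The next three lemmas use the assumptions of Theorem 1. Call a model $G$ a *core* if $|G|\le As$, $\|b_G\|^2\le2As\lambda$, and

$$\|P_G\mu\|^2-\|P_B\mu\|^2\ge\rho\lambda|G\setminus B|\quad\text{for every model }B\subset G.\tag{S.5}$$

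The family $\mathcal G$ of cores is nonrandom. A core may contain false predictors, but the following bound is free of $p^*$.

**Lemma 2.** *The number of cores is at most $e^{Cs}$.*

*Proof.* Put $A_1=16\kappa A$ and $A_2=2\kappa A_1/\rho$, so that $k\ge2A_2\ge2A$. We recover each core $G$ in stages, with few choices at each stage.

*Step 1: the starting model.* Let $G_0=G\cap M_*$, for which there are at most $2^s$ possibilities. Write $P_{M_*}\mu=\sum_{i\in M_*}v_i$ with $v_i\in V_i$. Condition 3 on $G\cup M_*$ gives

$$\Big\|\sum_{i\in M_*\setminus G}v_i\Big\|^2\le c_{\max}\sum_{i\in M_*\setminus G}\|v_i\|^2\le\kappa\|P_{M_*}\mu-P_G\mu\|^2.$$

Thus $\|b_{G_0}\|\le\|b_{M_*}\|+\sqrt\kappa\,(\|b_{M_*}\|+\|b_G\|)$, and so $\|b_{G_0}\|^2\le A_1s\lambda$.

*Step 2: a short list of predictors.* The map $(v_i)_{i\in M}\mapsto\sum v_i$ has the same nonzero singular values as its adjoint. Hence, for $|M|\le ks$ and every $x$,

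$$c_{\min}\|P_Mx\|^2\le\sum_{i\in M}\|P_ix\|^2\le c_{\max}\|P_Mx\|^2.\tag{S.6}$$

This also holds trivially when $M$ is a single predictor of any size.

For a model $B$ with $\|b_B\|^2\le A_1s\lambda$, let $N(B)$ be the model formed by the predictors with $\|P_ib_B\|^2\ge c_{\min}\rho\lambda d_i/2$. Suppose that a model $F\subset N(B)$ is a single predictor or has $|F|\le ks$. Then (S.6) gives $c_{\min}\rho\lambda|F|/2\le c_{\max}A_1s\lambda$, that is, $|F|\le A_2s$. Since $k\ge2A_2$, we may add the predictors of $N(B)$ one at a time and apply this bound after each addition. Therefore $|N(B)|\le A_2s$.

*Step 3: geometric progress.* Define $H_j=(G\setminus G_j)\cap N(G_j)$ and $G_{j+1}=G_j\cup H_j$. Step 2 applies to each $G_j$, because $\|b_{G_j}\|\le\|b_{G_0}\|$. Let

$$\Delta_j=\|P_Gb_{G_j}\|^2=\|P_G\mu\|^2-\|P_{G_j}\mu\|^2\ge\rho\lambda|G\setminus G_j|.$$

Since $P_ib_{G_j}=0$ for $i\in G_j$, (S.6) gives $\sum_{i\in G\setminus G_j}\|P_ib_{G_j}\|^2\ge c_{\min}\Delta_j$. The predictors outside $N(G_j)$ contribute at most $c_{\min}\rho\lambda|G\setminus G_j|/2\le c_{\min}\Delta_j/2$ to this sum. Using (S.6) again,

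$$\Delta_j-\Delta_{j+1}=\|P_{G_{j+1}}b_{G_j}\|^2\ge\frac1{c_{\max}}\sum_{i\in H_j}\|P_ib_{G_j}\|^2\ge\frac{\Delta_j}{2\kappa}.$$

With $r=1-1/(2\kappa)$, we obtain $\Delta_j\le r^jA_1s\lambda$. Hence $|H_j|\le|G\setminus G_j|\le r^jA_2s$, and $G_j=G$ for large $j$.

*Step 4: counting.* For $0<x\le1$, a set with at most $L$ elements has at most $x^{-xL}(1+x)^L\le(e/x)^{xL}$ subsets with at most $xL$ elements. The list $N(G_j)$ is determined by $G_j$. So, given $G_j$, there are at most $(e/r^j)^{r^jA_2s}$ possibilities for $H_j$. The number of cores is therefore at most

$$2^s\exp\Big[A_2s\sum_{j\ge0}r^j\{1+j\log(1/r)\}\Big]\le e^{Cs}.\qquad∎$$

For $M\in\mathcal L$, fix a maximizer $G(M)$ of $\|P_B\mu\|^2-\rho\lambda|B|$ over the models $B\subset M$. Put

$$f_M=|M\setminus G(M)|,\qquad U_M=\lambda f_M+\|P_M\epsilon\|^2.$$

By maximality, $G(M)$ satisfies (S.5), and

$$\|(P_M-P_{G(M)})\mu\|^2\le\rho\lambda f_M.\tag{S.7}$$

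It follows that $\|b_{G(M)}\|^2\le2As\lambda$, so $G(M)$ is a core. It belongs to $\mathcal M$ by Condition 1.

**Lemma 3.** $E\big(1_\Omega\sum_{M\in\mathcal L}w_MU_M\big)\le Cs$.

*Proof.* Fix $M\in\mathcal L$, and write $G=G(M)$ and $f=f_M$. The variable $W=\|(P_M-P_G)\epsilon\|^2$ is chi-squared with at most $f$ degrees of freedom. By (S.7) and $\rho=a^2$,

$$RSS_G-RSS_M\le(a\sqrt{\lambda f}+\sqrt W)^2\le(1+a)(a\lambda f+W).$$

By (S.3), $(n/2)\log(RSS_G/RSS_M)\le(1-a)(a\lambda f+W)/(2t)$ on $\Omega$. Since $h'(m)=\log(p^*/m)$, we also have $\mathrm{pen}(|M|)-\mathrm{pen}(|G|)\ge f\{\lambda-\psi\log(eA)\}$. Using $w_M\le(w_M/w_G)^t$,

$$E(w_M1_\Omega)\le a^{-f/2}\exp[a\lambda f/2-tf\{\lambda-\psi\log(eA)\}]\le e^{-(1-\gamma/2)\lambda f}.$$

By Lemma 2 and the second bound in (S.2), there is a constant $C_1$ with

$$\#\{M\in\mathcal L:f_M=f\}\le e^{C_1s+(1-\gamma)\lambda f}.\tag{S.8}$$

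On $\Omega$, these models have expected total weight at most $e^{C_1s-\gamma\lambda f/2}$. Splitting at $\lambda f=4C_1s/\gamma$ gives

$$E\Big(1_\Omega\sum_{M\in\mathcal L}w_M\lambda f_M\Big)\le\frac{4C_1s}\gamma+\sum_{f\ge1}\lambda fe^{-\gamma\lambda f/4}\le Cs.$$

Next, let $\Gamma=\sum_{M\in\mathcal L}\exp(\|P_M\epsilon\|^2/4-\lambda f_M)$. Every $M\in\mathcal L$ satisfies $\|P_M\epsilon\|^2\le4\lambda f_M+4\log(1+\Gamma)$. By (S.8), $E\Gamma\le2^{As/2}e^{C_1s}\sum_{f\ge0}e^{-\gamma\lambda f}$. Jensen's inequality gives $E\log(1+\Gamma)\le Cs$. ∎

Define

$$g_M=\frac{n\,e_M}{RSS_M},\qquad\bar g=\sum_Mw_Mg_M,\qquad D=\sum_Mw_M\|g_M-\bar g\|^2=\frac12\sum_{M,M'}w_Mw_{M'}\|g_M-g_{M'}\|^2.$$

**Lemma 4.** $ED\le Cs\sqrt\lambda$.

*Proof.* *Step 1: integrability.* Let $Q=\max_{M\in\mathcal M}n/RSS_M$. Each $RSS_M$ is noncentral chi-squared with $\nu_M\in[n/2,n-1]$ degrees of freedom, and so stochastically dominates $\chi^2_{\nu_M}$. For $l=\lfloor n/8\rfloor$, we have $E(\chi^2_{\nu_M})^{-l}=\prod_{j=1}^l(\nu_M-2j)^{-1}\le(4/n)^l$. Since $\#\mathcal M\le ne^{n/320}$,

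$$EQ^2\le(4^l\,\#\mathcal M)^{2/l}\le C.$$

*Step 2: Stein's identity.* Differentiation in $Y$ gives $\operatorname{grad}w_M=-w_M(g_M-\bar g)$ and $\operatorname{div}g_M=n(\nu_M-2)/RSS_M$. Hence

$$\operatorname{div}\bar g=\sum_Mw_M\frac{n(\nu_M-2)}{RSS_M}-D.$$

The field $\bar g$ is smooth outside finitely many subspaces of codimension at least two. It is therefore smooth on almost every line in each coordinate direction. Its partial derivatives are bounded by $Cn^2Q$, which is integrable. Thus the identity $E\epsilon^{\mathrm T}\bar g=E\operatorname{div}\bar g$ of Stein (1981) applies. Using $\nu_M\le n-1$ and $E(1/R)=1/(n-3)$, we obtain

$$ED\le E\sum_Mw_M\Xi_M,\qquad\Xi_M=\frac{n(n-3-\epsilon^{\mathrm T}e_M)}{RSS_M}-\frac{n(n-3-R)}R.\tag{S.9}$$

*Step 3: the negligible part.* We have $|\Xi_M|\le nQ+\sqrt{nRQ}+n^2/R+n$, so $E\max_M\Xi_M^2\le Cn^2$. Since $0\le\omega\le1$, Lemma 1 gives $E\omega^2\le7n^{-2}$. By the Cauchy–Schwarz inequality, the event $\Omega^c$ and the models outside $\mathcal L$ together contribute at most $E(\omega\max_M|\Xi_M|)\le C$ to (S.9).

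*Step 4: the main part.* Since $\epsilon^{\mathrm T}e_M=R-\|P_M\epsilon\|^2+\epsilon^{\mathrm T}b_M$,

$$\Xi_M=(n-3-R)\Big(\frac n{RSS_M}-\frac nR\Big)+\frac n{RSS_M}\big(\|P_M\epsilon\|^2-\epsilon^{\mathrm T}b_M\big).$$

For $M\in\mathcal L$, (S.7) gives $|\epsilon^{\mathrm T}(b_M-b_{G(M)})|\le\|P_M\epsilon\|\sqrt{\lambda f_M}\le U_M$. So, by (S.4), on $\Omega$,

$$|\Xi_M|\le C\Big(|n-3-R|\,\frac{s\lambda}n+U_M+\max_{G\in\mathcal G}|\epsilon^{\mathrm T}b_G|\Big).$$

The first term has mean at most $Cs\lambda/\sqrt n\le Cs\sqrt\lambda$. The second contributes at most $Cs$, by Lemma 3. The third is a maximum over at most $e^{Cs}$ centered normal variables, each with variance at most $2As\lambda$. Its mean is at most $\{4As\lambda\log(2e^{Cs})\}^{1/2}\le Cs\sqrt\lambda$. ∎

### S3. Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* We first show that distinct cores have well-separated fits. For a core $G$, write $P_G\mu=\sum_{i\in G}v_i$ with $v_i\in V_i$. Taking $B=G\setminus\mathcal I_i$ in (S.5) gives

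$$\rho\lambda d_i\le\|P_G\mu-P_B\mu\|^2=\|v_i-P_Bv_i\|^2\le\|v_i\|^2.$$

For two cores $G$ and $G'$, Condition 3 on $G\cup G'$ now yields

$$\|P_G\mu-P_{G'}\mu\|^2\ge c_{\min}\rho\lambda|G\nabla G'|.\tag{S.10}$$

Let $M,M'\in\mathcal L$. Expanding the square and using (S.4), we have on $\Omega$

$$\|g_M-g_{M'}\|^2=\frac{n^2\|e_M-e_{M'}\|^2}{RSS_M\,RSS_{M'}}\ge\frac12\|P_MY-P_{M'}Y\|^2.\tag{S.11}$$

By (S.7), $\|P_MY-P_{G(M)}\mu\|^2\le2U_M$. Also, $|M\nabla M'|\le|G(M)\nabla G(M')|+f_M+f_{M'}$. Combining these with (S.10) and (S.11) gives

$$\lambda|M\nabla M'|\le C\big(\|g_M-g_{M'}\|^2+U_M+U_{M'}\big).$$

The pairs not covered by this bound, including all pairs on $\Omega^c$, have total weight at most $2\omega$. They satisfy $|M\nabla M'|\le n$. Lemmas 1, 3, and 4 therefore give

$$\lambda E\{WDI(w)\}\le C(s\sqrt\lambda+s)+14\lambda/n,$$

which proves (2.4).

The left side of (2.5) equals $\frac12\sum_{M,M'}w_Mw_{M'}\|e_M-e_{M'}\|^2$. On $\Omega$, comparison with $M_*$ gives $w_M\le(2n/RSS_M)^{n/2}e^{2s\lambda}$. Hence

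$$\sum_{M:\,RSS_M>4n}w_MRSS_M\le4n^2\,2^{-n/2}e^{n/320+2s\lambda}=o(1).$$

Use (S.11) for pairs in $\mathcal L$, and $\|e_M-e_{M'}\|^2\le2RSS_M+2RSS_{M'}$ for the other pairs. On $\Omega$, the left side of (2.5) is then at most $2D+16n\omega+o(1)$. This is $O_P(s\sqrt\lambda)$. ∎

*Proof of Corollary 1.* By (2.3),

$$\sum_Mw_M|M\nabla M^\dagger|=\sum_id_i\min(S_i,1-S_i)\le WDI(w).$$

By the triangle inequality, the left side bounds the supremum in the corollary. It also bounds $1-w_{M^\dagger}$, where we set $w_{M^\dagger}=0$ if $M^\dagger\notin\mathcal M$. Now apply (2.4), and take $B=M_0$ for the statement on weak consistency. ∎

### S4. Proof of Theorem 2

Let $\Omega'=\{\omega\le1/n\}$. Then $\Omega'\subset\Omega$, and $P(\Omega')\ge1-7/n$ by Lemma 1. For $s/2<i\le s$, the variables $Z_i=u_i^{\mathrm T}Y$ are independent $N(\sqrt{2\lambda},1)$.

Every $M\in\mathcal L$ contains the first $\lfloor s/2\rfloor$ predictors, since otherwise $\|b_M\|^2\ge n$. Fix $i\in(s/2,s]$, and put $M^+=M\cup\mathcal I_i$ and $M^-=M\setminus\mathcal I_i$. Both are candidates, and $s/2\le|M^+|\le As+1$. Therefore

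$$\mathrm{pen}(|M^+|)-\mathrm{pen}(|M^-|)=\lambda+O(1).$$

By orthogonality, $RSS_{M^-}-RSS_{M^+}=Z_i^2$. Condition 4 gives $\sqrt{n\log n}+s\lambda=O(n/\lambda)$. So, on $\Omega'\cap\{Z_i^2\le4\lambda\}$, (S.4) shows that both residual sums of squares equal $n\{1+O(1/\lambda)\}$. On this event, uniformly in $M\in\mathcal L$ and $i$,

$$\log(w_{M^+}/w_{M^-})=Z_i^2/2-\lambda+O(1).\tag{S.12}$$

The maps $M\mapsto M^\pm$ are at most two-to-one, and $\mathcal L$ has weight at least $1/2$ on $\Omega'$. Summing over $\mathcal L$, we find that on $\Omega'$,

$$S_i\ge c\ \text{ if }\ 2\lambda-1\le Z_i^2\le4\lambda,\qquad1-S_i\ge c\ \text{ if }\ Z_i^2\le2\lambda+1.$$

Each of these two events has probability tending to $1/2$. Thus $ES_i$ stays away from zero and one, and (2.3) gives $WII(w)\ge cs$. The bound on $E\{WCI(w)\}$ follows from $WII\le2E(WCI)$.

Let $K$ be the number of $i\in(s/2,s]$ with $|Z_i^2-2\lambda|\le1$. It is binomial, with mean of order $s/\sqrt\lambda$. On $\Omega'$, we have $WDI(w)\ge cK$. Hence

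$$E\{WDI(w)\}\ge c(EK-7s/n)\ge cs/\sqrt\lambda.$$

By (S.12), on $\Omega'$ each $M\in\mathcal L$ has $K$ distinct neighbors with weight at least $cw_M$. Therefore $\max_Mw_M\le\max\{(1+cK)^{-1},1/n\}$. If $s/\sqrt\lambda\to\infty$, then $K\to\infty$ in probability, and the maximum tends to zero. If $s/\sqrt\lambda$ stays away from zero along a subsequence, then so does $P(K\ge1)$, and the maximum cannot tend to one. The remaining implication is in Corollary 1. ∎

### S5. Proofs for Example 1 and Propositions 1 and 2

*Example 1.* Deleting a predictor $i>4$ from a model does not change its projection of $\mu$, so no core contains such a predictor. By Lemmas 1 and 3, the models not contained in $\{1,2,3,4\}$ have total weight $O_P(1/\lambda)$. For each of the other 16 models,

$$\log(w_M/w_\emptyset)=\|P_M\mu\|^2/2-\lambda|M|+o_P(\lambda).$$

The leading term is $0.2\lambda$ for $\{3\}$ and $\{4\}$, and $-0.25\lambda$ for $\{1\}$ and $\{2\}$. It is at most $-0.5\lambda$ when $|M|\ge2$. Hence $w_{\{3\}}+w_{\{4\}}\to1$ in probability. By Corollary 1, the larger of the two weights tends to one. By symmetry, each is the larger with probability $1/2$. ∎

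*Proof of Proposition 1.* (a) Take $p=n-2$ and $\psi=1$, so that $\lambda\sim1.5\log n$. Let $u,v_1,\dots,v_p$ be centered and orthonormal, and put $X_i=\sqrt{1-\delta^2}\,u+\delta v_i$ for a small fixed $\delta>0$. Let $\mathcal M$ consist of the empty model and the singletons, and let $\mu=2\sqrt\lambda X_1$. Conditions 1–3 hold, with $c_{\min}=\delta^2$ and $c_{\max}=k$.

With probability tending to one, $\max_i|v_i^{\mathrm T}\epsilon|\le2\sqrt\lambda$ and $|u^{\mathrm T}\epsilon|\le\delta\sqrt\lambda$. Then $|X_i^{\mathrm T}Y-2\sqrt\lambda|\le5\delta\sqrt\lambda$ for all $i$. Since $RSS_\emptyset/n\to1$ in probability, we get, with probability tending to one,

$$\max_i|\log(w_{\{i\}}/w_\emptyset)-\lambda|\le C\delta\lambda,$$

where $C$ is absolute. For small $\delta$, this gives $\max_Mw_M\le e^{2C\delta\lambda}/p\to0$. Finally, $WDI(w)\ge1-\max_Mw_M$.

(b) The assumption forces $\psi<1$. Let $W_m$ be the total weight of the models of size $m$. Adding a predictor cannot increase the residual sum of squares. So, for any fixed $L$ and all $m\le Ls$,

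$$\frac{W_{m+1}}{W_m}\ge\frac{p^*-m}{m+1}\,e^{\mathrm{pen}(m)-\mathrm{pen}(m+1)}\ge c\,\frac{p^*}s\,e^{-\lambda}\Big(\frac s{m+1}\Big)^{1-\psi}.$$

The right side tends to infinity uniformly in $m\le Ls$. Hence $\sum_{m\le Ls}W_m\to0$, and $WCI(w)\ge\{1-o(1)\}(L-1)s$. Since $L$ is arbitrary, the claim follows. ∎

*Proof of Proposition 2.* Let $\tilde S_i=E\{S_i(Y+\zeta)\mid Y\}$ and $q_i=E\tilde S_i$. After standardization, $Y$ and $Y+\zeta$ are standard normal vectors with coordinatewise correlation $r=\sigma/(\sigma^2+\tau^2)^{1/2}$. Conditional expectation multiplies Hermite polynomials of degree $j$ by $r^j$. Since $0\le S_i\le1$,

$$\operatorname{Var}(\tilde S_i)\le r^2\operatorname{Var}\{S_i(Y+\zeta)\}\le r^2q_i(1-q_i).$$

Now $E\{\tilde S_i(1-\tilde S_i)\}=q_i(1-q_i)-\operatorname{Var}(\tilde S_i)$, so (2.3) gives both inequalities.

For the last statement, $E\{WCI(\tilde w)\}$ equals $E\{WCI(w)\}$ computed at error variance $\sigma^2+\tau^2$. At that variance, $WCI(w)\le(A+1)s+n\omega$, and $E(n\omega)\to0$ by Lemma 1. Convergence of $WCI(w)/s$ to zero in probability therefore implies convergence in mean. Thus $E\{WCI(\tilde w)\}/s\to0$. ∎

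## REFERENCE

Barbieri, M.M. and Berger, J.O. (2004). "Optimal predictive model selection." *The Annals of Statistics*, **32**, 870–897.

Bühlmann, P. (2014). "Discussion of Big Bayes Stories and BayesBag." *Statistical Science*, **29**, 91–94.

Castillo, I., Schmidt-Hieber, J., and van der Vaart, A. (2015). "Bayesian linear regression with sparse priors." *The Annals of Statistics*, **43**, 1986–2018.

Chatterjee, S. (2015). "Absence of replica symmetry breaking in the random field Ising model." *Communications in Mathematical Physics*, **337**, 93–102.

Chen, Z., Zhang, J., Xu, W., and Yang, Y. (2022). "Consistency of BIC model averaging." *Statistica Sinica*, doi:10.5705/ss.202021.0145.

Das, A. and Kempe, D. (2011). "Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection." *Proceedings of the 28th International Conference on Machine Learning*.

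Huggins, J.H. and Miller, J.W. (2023). "Reproducible model selection using bagged posteriors." *Bayesian Analysis*, **18**, 79–104.

Kleitman, D.J. and Winston, K.J. (1982). "On the number of graphs without 4-cycles." *Discrete Mathematics*, **41**, 167–172.

Laurent, B. and Massart, P. (2000). "Adaptive estimation of a quadratic functional by model selection." *The Annals of Statistics*, **28**, 1302–1338.

Leung, G. and Barron, A.R. (2006). "Information theory and mixing least-squares regressions." *IEEE Transactions on Information Theory*, **52**, 3396–3410.

Nan, Y. and Yang, Y. (2014). "Variable selection diagnostics measures for high-dimensional regression." *Journal of Computational and Graphical Statistics*, **23**, 636–656.

Oelrich, O., Ding, S., Magnusson, M., Vehtari, A., and Villani, M. (2020). "When are Bayesian model probabilities overconfident?" arXiv:2003.04026.

Rossell, D. (2022). "Concentration of posterior model probabilities and normalized $L_0$ criteria." *Bayesian Analysis*, **17**, 565–591.

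Stein, C.M. (1981). "Estimation of the mean of a multivariate normal distribution." *The Annals of Statistics*, **9**, 1135–1151.

Tibshirani, R.J. (2015). "Degrees of freedom and model search." *Statistica Sinica*, **25**, 1265–1296.

Tibshirani, R.J. and Rosset, S. (2019). "Excess optimism: How biased is the apparent error of an estimator tuned by SURE?" *Journal of the American Statistical Association*, **114**, 697–712.

Yang, Y., Wainwright, M.J., and Jordan, M.I. (2016). "On the computational complexity of high-dimensional Bayesian variable selection." *The Annals of Statistics*, **44**, 2497–2532.

Yang, Z. and Zhu, T. (2018). "Bayesian selection of misspecified models is overconfident and may cause spurious posterior probabilities for phylogenetic trees." *Proceedings of the National Academy of Sciences*, **115**, 1854–1859.

Ye, C., Yang, Y., and Yang, Y. (2018). "Sparsity oriented importance learning for high-dimensional linear regression." *Journal of the American Statistical Association*, **113**, 1797–1812.

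Yu, Y., Yang, Y., and Yang, Y. (2022). "Performance assessment of high-dimensional variable identification." *Statistica Sinica*, doi:10.5705/ss.202019.0210.

Zhang, C.-H. and Huang, J. (2008). "The sparsity and bias of the Lasso selection in high-dimensional linear regression." *The Annals of Statistics*, **36**, 1567–1594.
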